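\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sq}{\mathcal{S}^q}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Mn}{{\mathbf{M}^{\natural}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
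\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{On the End-to-End Minimizer of Regularized Deep Matrix Factorization:
A Short Proof of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep matrix factorization is a basic model for the effect of weight decay on a
nonconvex training problem. Kamber and Parhi showed that its global minimizers all
have the same end-to-end product, unless a singular value of the target equals an
explicit threshold. Their proof rests on von Neumann's trace inequality and its
equality case. In this paper, we prove the theorem from a single identity: after
passing to symmetric dilations, the end-to-end objective is \emph{exactly a weighted
sum of scalar objectives}. Minimizing each term gives the optimal value and determines
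the minimizer on a fixed basis. The proof needs no rearrangement argument, no
monotonicity of the scalar minimizer, and no separate treatment of repeated singular
values. It also shows that the threshold condition is necessary at depth three or
more. The passage from the layers to their product is proved with Gram--Schmidt and
the AM--GM inequality, so the deepest matrix facts used anywhere are the spectral
theorem and the singular value decomposition.
\end{abstract}
\textbf{Keywords:} weight decay, deep matrix factorization, uniqueness, Schatten
quasi-norm, singular value thresholding, symmetric dilation

\section{Introduction}

Weight decay penalizes the parameters of a network, but predictions depend only on the
function that those parameters represent. It is therefore natural to ask whether all
optimal parameters represent the same function. For deep matrix factorization, this
function is the product of the $L$ layers, and weight decay acts on it as a
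Schatten-$2/L$ penalty. That penalty is nonconvex when $L\ge3$, and uniqueness can fail
even for scalars.

\citet[Theorem~10]{kamber2026} proved that it can fail only when a singular value of the
target equals one number $\tau$, determined by the depth and the regularization
parameter. Their argument has two stages. They first fix the singular values of the
unknown matrix and optimize its singular vectors, using von Neumann's trace inequality
and its equality case. They then optimize the singular values. It remains to check that
the optimal values come out in the right order, and that the result does not depend on
which singular value decomposition (SVD) of the target was chosen.

In this paper, we show that the first stage and both checks can be removed. With the
singular values fixed, one has to find the best way of matching them to those of the
target, and this matching problem is the content of von Neumann's inequality. If they
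are left free, the objective can be bounded term by term and there is nothing to match.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} contains the
proof. Section~\ref{sec:discussion} compares it with the existing arguments, and
Section~\ref{sec:conclusion} concludes.

\subsection{Contributions}

The uniqueness theorem is due to \citet{kamber2026}. What we contribute is its proof.
\begin{itemize}
\item We derive uniqueness for all depths, shapes and multiplicities from one identity
for the objective. The same lines give the minimizer and show that no exceptional
target has a unique minimizer (Theorem~\ref{thm:main}).
\item From the same identity, we obtain the alignment of every minimizer with the
target, including at the threshold (Corollary~\ref{cor:align}).
\item We give short proofs of the two known ingredients, the scalar threshold
(Lemma~\ref{lem:scalar}) and the variational form of the Schatten quasi-norm
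(Lemma~\ref{lem:var}). The latter avoids log-majorization and H\"older's inequality for
Schatten quasi-norms.
\end{itemize}
The works below are cited for credit and comparison. No proof depends on them.

\subsection{Related Work}

\paragraph{Regularized Deep Matrix Factorization}
\citet[Theorems~2.1 and~2.2]{chen2025} parametrize all critical points of the factorized
loss and identify the global minimizers among them. End-to-end uniqueness can also be
extracted from this much more detailed analysis. For variational forms of Schatten
quasi-norms, see \citet{shang2016}, \citet{xu2017} and \citet{dai2021}. Our proof of the
variational form triangularizes the layers by successive QR factorizations, a standard
device for matrix products \citep{demoor1992}.

\paragraph{Singular Value Thresholding}
The scalar problem and its threshold are treated by \citet{marjanovic2012} and
\citet{chen2016}. For general nonconvex penalties, \citet[Theorems~1 and~2]{lu2015}
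obtain a matrix minimizer by solving a scalar problem at each singular value. They
combine von Neumann's inequality with the monotonicity of the scalar solution, as
\citet{kamber2026} do. This route remains in use; see, for example,
\citet[Theorem~5.3]{yang2026}.

\paragraph{Expansions in Two Eigenbases}
The tools in our identity are classical. The symmetric dilation goes back to Jordan and
Wielandt. The expansion of a squared Frobenius distance in two eigenbases is the first
step of \citet{hoffman1953}, who go on to apply Birkhoff's theorem. Bounding such an
expansion term by term is the usual proof of the generalized Klein inequality
(\citealp{petz1994}; \citealp[Section~8.3]{tropp2015}), and our lower bound is an instance
of that inequality. The same idea gives Lipschitz estimates for functions of normal
matrices (\citealp{kittaneh1985}; \citealp[Section~VII.5]{bhatia1997}). We are not aware
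of an earlier use of it to prove uniqueness for nonconvex singular value thresholding.

\section{Notation, Preliminaries, and Problem Setup}
\label{sec:setup}

Let $r:=\min\{m,n\}$. We write an SVD of $\bX\in\R^{m\times n}$ as
$\bX=\sum_{k=1}^r\sigma_k(\bX)\,\by_k\bz_k^\top$, where $(\by_k)$ and $(\bz_k)$ are
orthonormal families. The \emph{compact} SVD omits the terms with $\sigma_k(\bX)=0$. The
Frobenius norm is $\norm{\cdot}_F$, and $\norm{\bX}_{\Sq}^q:=\sum_k\sigma_k(\bX)^q$.

\begin{definition}
The \emph{symmetric dilation} of $\bX\in\R^{m\times n}$ is
$\cH(\bX):=\begin{bmatrix}\mathbf 0&\bX\\ \bX^\top&\mathbf 0\end{bmatrix}$.
\end{definition}

The orthonormal vectors $(\by_k,\pm\bz_k)/\sqrt2$ are eigenvectors of $\cH(\bX)$ with
eigenvalues $\pm\sigma_k(\bX)$, and $\cH(\bX)$ vanishes on their orthogonal complement.
Thus the eigenvalues $x_1,\dots,x_{m+n}$ of $\cH(\bX)$ satisfy
\begin{equation}\label{eq:even}
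\sum_{j=1}^{m+n}f(x_j)=2\sum_{k=1}^r f(\sigma_k(\bX))
\qquad\text{for every even function $f$ with $f(0)=0$.}
\end{equation}

\subsection{Problem Setup}

Fix a target $\Mn\in\R^{m\times n}$, a parameter $\lambda>0$ and a depth $L\ge1$, and put
$q:=2/L$. The layers are $\bW_\ell\in\R^{d_\ell\times d_{\ell-1}}$, where $d_0=n$, $d_L=m$
and, as in \citet{kamber2026}, every $d_\ell$ is at least $r$. With
$\bw=(\bW_1,\dots,\bW_L)$, the factorized and end-to-end objectives are
\begin{align}
\cL(\bw)&:=\norm{\Mn-\bW_L\cdots\bW_1}_F^2
  +\frac{\lambda}{L}\sum_{\ell=1}^L\norm{\bW_\ell}_F^2,\label{eq:deep}\\
\cL_{\Mn}(\bM)&:=\norm{\Mn-\bM}_F^2+\lambda\norm{\bM}_{\Sq}^q.\label{eq:schatten}
\end{align}
Let $\Omega$ and $S$ be their respective sets of global minimizers. The following known
fact links them. We prove it in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
For every $\bM\in\R^{m\times n}$,
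\[
\min_{\bW_L\cdots\bW_1=\bM}\ \frac1L\sum_{\ell=1}^L\norm{\bW_\ell}_F^2=\norm{\bM}_{\Sq}^q .
\]
In a factorization attaining the minimum, $\norm{\bW_\ell}_F^2=\norm{\bM}_{\Sq}^q$ for all
$\ell$.
\end{lemma}

The minimum of $\cL$ over the factorizations of $\bM$ is therefore attained and equals
$\cL_{\Mn}(\bM)$. Hence
\begin{equation}\label{eq:link}
S=\{\bW_L\cdots\bW_1:\bw\in\Omega\},
\end{equation}
and uniqueness of the end-to-end minimizer means that $|S|=1$.

\section{Uniqueness of the End-to-End Minimizer}
\label{sec:main}

\subsection{Deep Scalar Factorization}

For a scalar target $a\in\R$, the end-to-end objective and its optimal value are
\[
\phi_a(x):=(a-x)^2+\lambda|x|^q,\qquad \mu(a):=\min_{x\in\R}\phi_a(x).
\]
The minimum exists because $\phi_a$ is continuous and coercive. We have $\mu(0)=0$, and
$\mu$ is even because $\phi_{-a}(-x)=\phi_a(x)$. When the minimizer is unique, we call it
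$\rho(a)$. For $L\ge3$, define
\begin{equation}\label{eq:tau}
\tau:=\Bigl(1-\frac q2\Bigr)\lambda^{\frac1{2-q}}(1-q)^{\frac{q-1}{2-q}}>0 .
\end{equation}

\begin{lemma}\label{lem:scalar}
The function $\phi_a$ has exactly two minimizers if $L\ge3$ and $|a|=\tau$, and exactly one
otherwise. If $L\ge3$ and $|a|<\tau$, then $\rho(a)=0$.
\end{lemma}

\begin{proof}
If $L\le2$, then $\phi_a$ is strictly convex. Let $L\ge3$, so that $0<q<1$, and by symmetry
let $a\ge0$. For $x<0$ we have $\phi_a(x)>\phi_a(0)$, while for $x>0$,
\[
\phi_a(x)-\phi_a(0)=x\,\bigl(x+\lambda x^{q-1}-2a\bigr).
\]
The strictly convex function $x+\lambda x^{q-1}$ is smallest at
$\bar x=(\lambda(1-q))^{1/(2-q)}$, where it equals $\frac{2-q}{1-q}\,\bar x=2\tau$. So the set of
minimizers is $\{0\}$ if $a<\tau$ and $\{0,\bar x\}$ if $a=\tau$. If $a>\tau$, every minimizer
is positive and is thus a zero of $\phi_a'(x)=2(x-a)+\lambda qx^{q-1}$. Between two
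minimizers, Rolle's theorem would give a third zero. This is impossible because $\phi_a'$
is strictly convex on $(0,\infty)$.
\end{proof}

\subsection{Deep Matrix Factorization}

Call the target \emph{exceptional} if $L\ge3$ and one of its singular values equals $\tau$.

\begin{theorem}\label{thm:main}
Let $\Mn=\sum_{k=1}^r\sigma_k\by_k\bz_k^\top$ be an SVD of the target. Then $|S|=1$ if and
only if $\Mn$ is not exceptional. In that case, the minimizer is
$\sum_{k=1}^r\rho(\sigma_k)\,\by_k\bz_k^\top$.
\end{theorem}

\begin{proof}
Fix an orthonormal eigenbasis $(\bu_i)$ of $\cH(\Mn)$, with eigenvalues $a_i$. Given any
$\bM\in\R^{m\times n}$, take an orthonormal eigenbasis $(\bv_j)$ of $\cH(\bM)$, with
eigenvalues $x_j$. Then
\[
\bu_i^\top\bigl(\cH(\Mn)-\cH(\bM)\bigr)\bv_j=(a_i-x_j)\ip{\bu_i}{\bv_j},
\]
and the weights $\ip{\bu_i}{\bv_j}^2$ sum to $1$ over either index. Using \eqref{eq:even}
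for the penalty, we obtain the identity
\begin{equation}\label{eq:identity}
2\cL_{\Mn}(\bM)=\norm{\cH(\Mn)-\cH(\bM)}_F^2+\lambda\sum_j|x_j|^q
=\sum_{i,j}\ip{\bu_i}{\bv_j}^2\,\phi_{a_i}(x_j).
\end{equation}
Since $\phi_{a_i}(x_j)\ge\mu(a_i)$, the right side is at least
$\sum_i\mu(a_i)=2\sum_k\mu(\sigma_k)$. This bound is attained: if $\rho_k$ minimizes
$\phi_{\sigma_k}$ for each $k$, then the matrix $\sum_k\rho_k\by_k\bz_k^\top$ has objective
value $\sum_k\phi_{\sigma_k}(\rho_k)=\sum_k\mu(\sigma_k)$. Consequently,
\begin{equation}\label{eq:criterion}
\bM\in S\iff x_j\text{ minimizes }\phi_{a_i}\text{ whenever }\ip{\bu_i}{\bv_j}\ne0 .
\end{equation}

If $\Mn$ is exceptional, Lemma~\ref{lem:scalar} gives two choices for some $\rho_k$, so
$|S|\ge2$. Otherwise every $\phi_{a_i}$ has a unique minimizer, because
$a_i\in\{0,\pm\sigma_1,\dots,\pm\sigma_r\}$. By \eqref{eq:criterion}, every $\bM\in S$ then
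satisfies
\[
\cH(\bM)\bu_i=\sum_jx_j\ip{\bu_i}{\bv_j}\bv_j
=\rho(a_i)\sum_j\ip{\bu_i}{\bv_j}\bv_j=\rho(a_i)\,\bu_i\qquad\text{for all }i.
\]
This determines $\cH(\bM)$ on a basis that does not depend on $\bM$, and so it determines
$\bM$.
\end{proof}

\begin{remark}\label{rem:null}
Every exceptional target is a zero of the polynomial
$\bX\mapsto\det(\tau^2\mathbf I-\bX^\top\bX)$, which is nonzero at $\bX=\mathbf 0$. The zero
set of a nonzero polynomial is Lebesgue null. Hence, by \eqref{eq:link}, for almost every
target all global minimizers of \eqref{eq:deep} have the same product.
\end{remark}

\subsection{Alignment, Layer Norms, and Collapse}

The proof of uniqueness is now complete. We next recover three accompanying statements of
\citet{kamber2026}. The first holds for exceptional targets as well.

\begin{corollary}\label{cor:align}
For every target and every $\bM\in S$, the singular vectors in a compact SVD of $\bM$ are
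part of an SVD of $\Mn$.
\end{corollary}

\begin{proof}
Let $\bM=\sum_{k=1}^s\xi_k\by_k\bz_k^\top$ be a compact SVD. Choose the eigenbasis of
$\cH(\bM)$ so that $\bv_k=(\by_k,\bz_k)/\sqrt2$ and $x_k=\xi_k>0$ for $k\le s$. If
$\ip{\bu_i}{\bv_k}\ne0$, then \eqref{eq:criterion} gives $\phi_{a_i}'(\xi_k)=0$, so $a_i$ equals
$b_k:=\xi_k+\frac{\lambda q}{2}\xi_k^{q-1}>0$. Thus $\cH(\Mn)\bv_k=b_k\bv_k$, which says that
$\Mn\bz_k=b_k\by_k$ and $\Mn^\top\by_k=b_k\bz_k$. The remainder
$\Mn-\sum_{k\le s}b_k\by_k\bz_k^\top$ has columns orthogonal to all $\by_k$ and rows orthogonal
to all $\bz_k$. Adding its compact SVD to $\sum_{k\le s}b_k\by_k\bz_k^\top$ therefore gives a
compact SVD of $\Mn$, up to the order of the terms.
\end{proof}

\begin{corollary}\label{cor:norms}
If $\Mn$ is not exceptional, then $\norm{\bW_\ell}_F^2=\sum_k|\rho(\sigma_k(\Mn))|^q$ for every
$\bw\in\Omega$ and every $\ell$. In particular, if $L\ge3$ and all singular values of $\Mn$
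are smaller than $\tau$, then $\Omega=\{\mathbf 0\}$.
\end{corollary}

\begin{proof}
Each $\bw\in\Omega$ attains the minimum in Lemma~\ref{lem:var} for its own product, which is
the matrix given in Theorem~\ref{thm:main}. The last claim follows from
Lemma~\ref{lem:scalar}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The shortest earlier route to Theorem~\ref{thm:main} that we know is that of
\citet{lu2015} and \citet{kamber2026}. Beyond the scalar problem, it uses four facts:
\begin{enumerate}
\item von Neumann's trace inequality;
\item its equality case, which says that the two matrices have a simultaneous SVD;
\item the monotonicity of the scalar minimizer;
\item the independence of the resulting matrix from the choice of SVD.
\end{enumerate}
Our proof neither uses nor reproves the first three, and the fourth comes out as a
consequence. To see where the saving occurs, note that weights like those in
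\eqref{eq:identity} also appear at the start of the proof of von Neumann's inequality in
\citet[Appendices~B and~C]{kamber2026}. The work in that proof comes afterwards: the weights
are dominated by a doubly stochastic matrix, Birkhoff's theorem reduces this matrix to a
permutation, and an exchange argument sorts the permutation. We stop before all of these
steps, because the bound $\phi_{a_i}(x_j)\ge\mu(a_i)$ does not depend on $j$. Our equality
case is just the fact that nonnegative terms with sum zero all vanish.

There is also a route through convex analysis. The function
$\Mn\mapsto\norm{\Mn}_F^2-\min_{\bM}\cL_{\Mn}(\bM)$ is a maximum of affine functions, and
$2\bM$ is a subgradient of it for every $\bM\in S$. The minimizer is thus unique wherever
this function is differentiable, which is almost everywhere. This does not identify the
exceptional targets. To do so, one can invoke the differentiability theory of unitarily
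invariant functions \citep{lewis1995}, which is itself built on von Neumann's inequality.

Identity \eqref{eq:identity} and criterion \eqref{eq:criterion} hold for any penalty
$\sum_kg(\sigma_k(\bM))$ with $g(0)=0$ for which the scalar minima are attained; one replaces
$\lambda|x|^q$ by $g(|x|)$. The argument does require the penalty to be such a sum. For
other functions of the singular values, von Neumann's inequality remains the more general
tool.

\section{Conclusion}
\label{sec:conclusion}

We proved the uniqueness theorem of Kamber and Parhi by writing the end-to-end objective as
a weighted sum of scalar objectives. A matrix is optimal exactly when every term of positive
weight is optimal. Uniqueness, its failure at the threshold, and alignment with the target
then follow from the corresponding facts about a function of one variable.

\appendix
\section{The Variational Form by Gram--Schmidt}
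\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The case $\bM=\mathbf 0$ is immediate. Otherwise let $\bM=\bQ_L\bSig\bQ_0^\top$ be a compact
SVD, with $\bSig$ of size $s\times s$, and put $\bT_0:=\mathbf I$ and $\bT_L:=\bSig$.

Suppose that $\bM=\bW_L\cdots\bW_1$. For $0<\ell<L$, the matrix $\bW_\ell\cdots\bW_1\bQ_0$ has
independent columns, because $\bM\bQ_0=\bQ_L\bSig$ does. By Gram--Schmidt it equals
$\bQ_\ell\bT_\ell$, where $\bQ_\ell$ has $s$ orthonormal columns and $\bT_\ell$ is upper
triangular with positive diagonal. For $1\le\ell\le L$ we then have
$\bW_\ell\bQ_{\ell-1}=\bQ_\ell\bT_\ell\bT_{\ell-1}^{-1}$, so
\begin{equation}\label{eq:layer}
\norm{\bW_\ell}_F^2\ge\norm{\bW_\ell\bQ_{\ell-1}}_F^2=\norm{\bT_\ell\bT_{\ell-1}^{-1}}_F^2
\ge\sum_{k=1}^st_{\ell k}^2,
\qquad t_{\ell k}:=\frac{(\bT_\ell)_{kk}}{(\bT_{\ell-1})_{kk}} .
\end{equation}
The product $\prod_\ell t_{\ell k}$ telescopes to $\sigma_k(\bM)$, so the AM--GM inequality
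gives $\frac1L\sum_\ell t_{\ell k}^2\ge\sigma_k(\bM)^{q}$. Summing over $k$ yields
$\frac1L\sum_\ell\norm{\bW_\ell}_F^2\ge\norm{\bM}_{\Sq}^q$. Equality forces both
$t_{\ell k}^2=\sigma_k(\bM)^q$ for all $\ell,k$ and equality in \eqref{eq:layer}, and hence
$\norm{\bW_\ell}_F^2=\norm{\bM}_{\Sq}^q$.

To attain the bound, choose any $\bQ_\ell\in\R^{d_\ell\times s}$ with orthonormal columns for
$0<\ell<L$, which is possible since $d_\ell\ge r\ge s$, and set
$\bW_\ell:=\bQ_\ell\bSig^{1/L}\bQ_{\ell-1}^\top$ for $1\le\ell\le L$.
\end{proof}

\end{document}
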